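# Prediction with Individually Corrupted Experts: The Price of No Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** When stochastic losses are corrupted within one shared budget $C$, Multiplicative Weights with decreasing step sizes is optimal, so its adversarial regret guarantee comes for free. We show that this fails, for every algorithm, once each of the $N$ experts also has a budget $B$ of its own. Any algorithm with sublinear adversarial regret can be made to lose almost $(N-1)B$. In contrast, we give an algorithm that knows neither budget and has pseudo regret $O(\log(N)/\Delta+C+B\log N)$, where $\Delta$ is the minimal gap. We determine the optimal coefficient of $B$, up to universal constants, as a function of the gaps and of the adversarial regret that the learner is allowed. Against experts who only understate their own losses, we find the exact coefficient for no-regret algorithms and show that Multiplicative Weights attains it.

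## 1 Introduction

In prediction with expert advice, protection against the worst case appears to cost nothing. The Multiplicative Weights (MW) algorithm (Littlestone and Warmuth, 1994; Freund and Schapire, 1997), run with decreasing step sizes, has regret $O(\sqrt{T\log N})$ on every loss sequence. On i.i.d. losses with minimal gap $\Delta$ it also has the optimal pseudo regret $O(\log(N)/\Delta)$ (Mourtada and Gaïffas, 2019).

Amir, Attias, Koren, Livni and Mansour (2020) added a third regime, in which the learner observes corrupted versions $\tilde\ell_t$ of i.i.d. losses $\ell_t$. They proved that the same algorithm has the optimal pseudo regret $O(\log(N)/\Delta+C)$, where, following Lykouris et al. (2018),
$$C=\sum_t\max_i|\tilde\ell_{t,i}-\ell_{t,i}|.$$
Ito (2021) found the optimal rate when regret is measured on the corrupted losses, and MW attains that too. Shibukawa and Ito (2026) study corruption with heavy-tailed losses.

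We ask whether this picture survives exchanging the sum and the maximum, that is, bounding
$$B=\max_i\sum_t|\tilde\ell_{t,i}-\ell_{t,i}|.$$
This is the natural constraint when the corruption comes from the experts themselves: each seller on a platform can buy a limited number of fake reviews, and chooses when to do so. Such budgets have been studied with bandit feedback by Feng et al. (2020) and Dong et al. (2022), whose bounds grow as $NB$. The results for a shared budget also give $NB$, because the experts may act on different rounds.

We show that the picture does not survive. The cost of individual budgets depends on whether the learner insists on an adversarial guarantee. By round $t$, expert $i$ can still be hiding its gap $\Delta_i$ only if $t\Delta_i\le B$. Roughly speaking, the best learner pays the *average* gap of these experts, while a no-regret learner must pay the *largest*. Summing over time gives two coefficients, $\Lambda$ and $\Gamma$. A learner allowed adversarial regret $\varepsilon T$ pays the largest gap until round $B/\varepsilon$, which gives a truncated coefficient $\Gamma_\varepsilon$, and pays the average afterwards.

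| Adversarial regret required | Order of the optimal coefficient of $B$ |
|---|---|
| $o(T)$ | $\Gamma$, which can be arbitrarily close to $N-1$ |
| $\varepsilon T$ | $\Lambda+\Gamma_\varepsilon$ |
| none | $\Lambda$, which is at most $\log N$ |

All three upper bounds hold with a shared budget present as well, at an additive cost of $O(\log(N)/\Delta+C)$. None requires knowledge of $B$, $C$, $T$ or the gaps. There are instances with $\Lambda\le2$ and $\Gamma\ge N/4$. The separation needs gaps on many scales, since $\Gamma\le1+\log(1/\Delta)$.

The closest precedent for the negative result is due to Braverman et al. (2019). They show that strategic arms, which decide how much reward to pass on, have approximate equilibria in which a low-regret bandit algorithm earns almost nothing. We borrow their idea of steering a learner with tiny advantages; see also Braverman et al. (2018). Conflicts between stochastic and adversarial guarantees are also known in best-arm identification (Abbasi-Yadkori et al., 2018). Here the conflict arises with full information and ordinary pseudo regret, and we determine the whole trade-off.

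Our algorithm plays uniformly on a shortlist of near-leaders. The harmonic sum behind $\Lambda\le\log N$ is familiar from randomized paging (Fiat et al., 1991). Lykouris et al. (2018) widen confidence intervals by a known budget, and Gupta et al. (2019) re-estimate gaps in epochs of growing length. Our difficulty is to choose the width with both budgets unknown. We widen the shortlist when consecutive epochs disagree, in the spirit of Lepski (1991), and narrow it in proportion to the regret paid since. As in Amir et al. (2020), the analysis ends by bounding the regret in terms of a fraction of itself.

## 2 Preliminaries

### 2.1 Problem setup

There are $N\ge2$ experts, and on each round $t$ the learner chooses a probability vector $p_t$ over them. It is not told the horizon. Logarithms are natural, and $O(\cdot)$ hides universal constants unless stated otherwise.

In the *adversarial* setting the learner observes an arbitrary sequence $g_1,g_2,\ldots\in[0,1]^N$. Its worst-case regret is
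$$\rho(T)=\sup_{g_1,\dots,g_T}\ \mathbb E\Big[\sum_{t\le T}p_t\cdot g_t\Big]-\min_i\sum_{t\le T}g_{t,i},$$
where the expectation is over any internal randomness. An algorithm is *no-regret* if $\rho(T)=o(T)$.

In the *corrupted stochastic* setting, $\ell_1,\ell_2,\ldots\in[0,1]^N$ are i.i.d. with mean $\mu$. The best expert $i^\star$ is unique and has mean $\mu^\star$. We write $\Delta_i=\mu_i-\mu^\star$, $\Delta=\min_{i\ne i^\star}\Delta_i$ and $\operatorname{gap}(p)=\sum_ip_i\Delta_i$. Round $t$ proceeds as follows.

1. The vector $\ell_t$ is drawn.
2. Knowing $\ell_t$ and the past, an adversary picks $\delta_t,\beta_t\in[-1,1]^N$ such that $\tilde\ell_t=\ell_t+\delta_t+\beta_t\in[0,1]^N$.
3. The learner picks $p_t$ and then observes $\tilde\ell_t$.

The adversary has a *shared* budget $C$ and *individual* budgets $B$. Almost surely,
$$\sum_t\|\delta_t\|_\infty\le C,\qquad \max_i\sum_t|\beta_{t,i}|\le B.$$
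The pseudo regret is $\overline{\mathcal R}_T=\sum_{t\le T}\operatorname{gap}(p_t)$. The model of Amir et al. (2020) is the case $B=0$. We call the adversary *self-promoting* if $\delta_t=0$ and $\beta_t\le0$ on all rounds.

In upper bounds we may assume that $B>0$ and that the game continues forever, uncorrupted after round $T$. We abbreviate
$$U=\frac{\log N}{\Delta}+B+C.$$

### 2.2 Multiplicative Weights

On losses $g_t$ with partial sums $L_t=\sum_{s\le t}g_s$, adaptive MW (Auer et al., 2002) plays
$$p_{t,i}\propto e^{-\eta_tL_{t-1,i}},\qquad \eta_t=\sqrt{\log(N)/t}.$$
Let $L_t^\star=\min_iL_{t,i}$. We need its standard regret bound (see Chernov and Zhdanov, 2010) in an interval form, which is proved in Appendix A.

**Lemma 1.** *If all losses lie in an interval of length $\sigma$, then for $1\le s\le t$,*
$$\sum_{u=s}^tp_u\cdot g_u\le L^\star_t-L^\star_{s-1}+\Big(1+\frac{\sigma^2}4\Big)\sqrt{t\log N}.$$

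### 2.3 The average gap and the largest gap

For $u\ge0$ let $S(u)=\{i:u\Delta_i\le1\}$. Let $a(u)$ be the average and $m(u)$ the maximum of $\Delta_i$ over $S(u)$. Both functions are nonincreasing and vanish for $u>1/\Delta$. Define
$$\Lambda=\int_0^\infty a(u)\,du,\qquad \Gamma=\int_0^\infty m(u)\,du,\qquad \Gamma_\varepsilon=\int_0^{1/\varepsilon}m(u)\,du.$$

**Observation 2.** *Let $D_1>\dots>D_K$ be the distinct positive gaps, and let $D_0=\infty$. Then $\Lambda\le\Gamma$, and*
$$\frac12\le\Lambda\le\sum_{i\ne i^\star}\frac1{|S(1/\Delta_i)|}\le\log N,\qquad 
\Gamma=\sum_{k=1}^K\Big(1-\frac{D_k}{D_{k-1}}\Big)\le\min\Big\{N-1,\,1+\log\frac1\Delta\Big\}.$$

*Proof.* We have $a\le m$ everywhere and $a\ge\Delta/2$ on $[0,1/\Delta]$. The upper bounds on $\Lambda$ follow from
$$\Lambda=\sum_{i\ne i^\star}\Delta_i\int_0^{1/\Delta_i}\frac{du}{|S(u)|},$$
because $|S(1/\Delta_i)|\ge j$ for the $j$-th best expert. Finally, $m=D_k$ on $(1/D_{k-1},1/D_k]$, and $1-x\le\log(1/x)$. ∎

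## 3 Main Results

We first find the exact price that no-regret algorithms pay against self-promoting experts. We then give an algorithm that avoids this price, and finally determine the trade-off between the two.

### 3.1 A warm-up analysis for self-promoting experts

Fix an algorithm and a loss distribution. Let $V(B)$ be the supremum of $\mathbb E\overline{\mathcal R}_T$ over all $T$ and all self-promoting adversaries with budget $B$.

**Theorem 3.** *For every loss distribution with $\mu^\star>0$, every no-regret algorithm satisfies*
$$\liminf_{B\to\infty}V(B)/B\ge\Gamma.$$
*Adaptive MW satisfies $\lim_{B\to\infty}V(B)/B=\Gamma$.*

When the gaps are widely separated, $\Gamma$ is close to $N-1$. Each suboptimal expert then converts nearly its entire budget into regret.

Two lemmas are needed. In the first, the experts take turns, from worst to best, at appearing slightly better than $i^\star$. Choose experts $i_1,\dots,i_K$ with gaps $D_1>\dots>D_K>0$, integers $0=t_0\le t_1\le\dots\le t_K$, and numbers $0=\gamma_0<\gamma_1\le\dots\le\gamma_K\le\mu^\star$. Expert $i_k$ multiplies its losses by deterministic factors in $[0,1]$, so that its observed mean is

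- $\mu^\star$ on rounds $t\le t_{k-1}$;
- $\mu^\star-\gamma_k$ on rounds $t_{k-1}<t\le t_k$, which we call phase $k$.

Nothing else is corrupted. Expert $i_k$ spends at most $(D_k+\gamma_k)t_k$ in expectation.

**Lemma 4.** *Under this corruption, every algorithm satisfies*
$$\mathbb E\overline{\mathcal R}_{t_K}\ge\sum_{k=1}^KD_k\Big(t_k-\Big(1+\frac{\gamma_{k-1}}{\gamma_k}\Big)t_{k-1}-\frac{\rho(t_k)}{\gamma_k}\Big).$$

*Proof.* Let $P_k$ be the expected total weight placed on $i_k$ during phase $k$, so that $\mathbb E\overline{\mathcal R}_{t_K}\ge\sum_kD_kP_k$. In phase $j$, every expert other than $i_j$ has observed mean at least $\mu^\star$. Since $\tilde\ell_t$ is independent of $p_t$,
$$\mathbb E\sum_{t\le t_k}p_t\cdot\tilde\ell_t\ge\mu^\star t_k-\gamma_{k-1}t_{k-1}-\gamma_kP_k.$$
On the other hand,
$$\mathbb E\sum_{t\le t_k}\tilde\ell_{t,i_k}=\mu^\star t_k-\gamma_k(t_k-t_{k-1}).$$
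The observed sequence does not depend on the learner, so the first expectation exceeds the second by at most $\rho(t_k)$. Solving for $P_k$ gives the lemma. ∎

The second lemma says that MW drops an expert once its gap can no longer be hidden.

**Lemma 5.** *Let $i\ne i^\star$, $s\ge1$ and $0<\zeta<1/2$. Suppose that, almost surely, the corruption lowers $\sum_{t\le s}(\ell_{t,i}-\ell_{t,i^\star})$ by at most $(1-2\zeta)s\Delta_i$. Then adaptive MW satisfies*
$$\mathbb E\,p_{s+1,i}\le e^{-\zeta^2s\Delta_i^2/2}+e^{-\zeta\Delta_i\sqrt{s\log(N)/2}}.$$

*Proof.* By Hoeffding's inequality, the uncorrupted sum is at least $(1-\zeta)s\Delta_i$, except with probability $e^{-\zeta^2s\Delta_i^2/2}$. When this holds, the corrupted sum is at least $\zeta s\Delta_i$, so $p_{s+1,i}\le e^{-\eta_{s+1}\zeta s\Delta_i}$. Finally, $s\eta_{s+1}\ge\sqrt{s\log(N)/2}$. ∎

*Proof of Theorem 3.* Fix $0<\zeta<\min\{\mu^\star,1/2\}$. Apply Lemma 4 with one expert for each distinct positive gap, and with
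$$\gamma_k=\zeta^{K+1-k},\qquad t_k=\lfloor B/(D_k+2\zeta)\rfloor\qquad(1\le k\le K).$$
The spending of $i_k$ is a sum of $t_k$ independent terms in $[0,1]$, with total mean at most $B(D_k+\zeta)/(D_k+2\zeta)$. Hence the probability that some expert exceeds its budget tends to $0$ as $B\to\infty$. Stopping the corruption just before this happens changes $\mathbb E\overline{\mathcal R}_{t_K}$ by $o(t_K)=o(B)$. Since also $\rho(t_k)=o(B)$,
$$\liminf_{B\to\infty}\frac{V(B)}B\ge\sum_{k=1}^KD_k\Big(\frac1{D_k+2\zeta}-\frac{1+\zeta}{D_{k-1}+2\zeta}\Big).$$
By Observation 2, the right side tends to $\Gamma$ as $\zeta\to0$.

Now consider MW. A self-promoting adversary lowers the sum in Lemma 5 by at most $B$. On round $s+1$, that lemma therefore applies to every expert outside $S((1-2\zeta)s/B)$. Its bounds sum, over all $s$ and $i$, to a finite quantity independent of $B$. The remaining experts contribute at most
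$$\sum_{s\ge0}m\big((1-2\zeta)s/B\big)\le1+\frac{\Gamma B}{1-2\zeta}.$$
Letting $B\to\infty$ and then $\zeta\to0$ gives $\limsup V(B)/B\le\Gamma$. MW is no-regret by Lemma 1, so the limit equals $\Gamma$. ∎

### 3.2 General analysis with unknown budgets

We now describe the **Shortlist** algorithm. Epoch $k\ge0$ consists of the rounds $I_k=\{2^k,\dots,2^{k+1}-1\}$. Round $1$ is played arbitrarily. At the end of epoch $k$, the algorithm computes
$$Y_k=\sum_{t\in I_k}\tilde\ell_t,\qquad y_{k,i}=Y_{k,i}-\min_jY_{k,j},\qquad d_k=\|Y_k-2Y_{k-1}\|_\infty,$$
with $d_0=0$. It then sets
$$w_k=\max_{0\le j\le k}\Big\{d_j-\frac1{48}\sum_{l=j}^{k-1}2^{l-k}\,q_l\cdot y_k\Big\},\qquad A_k=\{i:y_{k,i}\le6w_k\}.\tag{1}$$
Throughout epoch $k+1$ it plays $q_k$, the uniform distribution on $A_k$. This set is nonempty because $w_k\ge d_k\ge0$.

A large $d_j$ shows that the observations are unreliable, and so it widens the shortlist. The sum in (1) uses the newest data to estimate the regret paid since then. Each disagreement is thus forgotten once it has caused a comparable amount of regret.

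**Theorem 6.** *For every loss distribution, every adversary and every $T$, the Shortlist algorithm satisfies*
$$\mathbb E\overline{\mathcal R}_T=O\Big(\frac{\log N}\Delta+C+\Lambda B\Big).$$

Theorem 11 below shows that the term $\Lambda B$ is necessary. For the analysis, put
$$e_k=\|Y_k-2^k\mu\|_\infty,\qquad r_k=2^k\operatorname{gap}(q_k),$$
so that $\overline{\mathcal R}_T\le1+2\sum_kr_k$. The key lemma is deterministic. It says that errors of size $b$ cost $O(\Lambda b)$ in total, however many epochs contain them.

**Lemma 7.** *For every sequence of observations, every $n\ge0$ and every $b>0$,*
$$\sum_{k\le n}r_k\le1800\,\Lambda b+400\sum_{k\le n}(e_k-b)_+.$$
*Moreover, every $i\in A_k$ satisfies $2^k\Delta_i\le21\max_{j\le k}e_j$.*

The second lemma controls the noise and is proved in Section 4.1. Let $Z_k$ be the maximum of $\|\sum_{t\in J}(\ell_t-\mu)\|_\infty$ over all intervals $J\subseteq[1,2^{k+1})$.

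**Lemma 8.** *We have $\mathbb EZ_k^4=O(4^k\log^2N)$. If $n_0$ is the least integer with $2^{n_0}\ge42U/\Delta$, then $\sum_{k\le n_0}\mathbb EZ_k=O(U)$.*

*Proof of Theorem 6.* Let $C_k=\sum_{t\in I_k}\|\delta_t\|_\infty$. Then $\sum_kC_k\le C$ and $e_k\le B+C_k+Z_k$. Lemma 7 with $b=B$, followed by Lemma 8, gives
$$\mathbb E\sum_{k\le n_0}r_k=O(\Lambda B+U).$$

Let $k>n_0$. If $A_k$ contains an expert $i\ne i^\star$, then
$$2^k\Delta_i\le21(B+C+Z_k)\le2^{k-1}\Delta_i+21Z_k,$$
so $2^k\Delta\le2^k\Delta_i\le42Z_k$. Otherwise $r_k=0$. In both cases $r_k\le(42Z_k)^4/(2^k\Delta)^3$. Since $2^{n_0}\ge\log(N)/\Delta^2$,
$$\mathbb E\sum_{k>n_0}r_k=O\Big(\frac{\log^2N}{2^{n_0}\Delta^3}\Big)=O\Big(\frac{\log N}\Delta\Big).$$
Altogether,
$$\mathbb E\sum_{k\ge0}r_k=O(\Lambda B+U),\tag{2}$$
and the theorem follows because $\Lambda\ge1/2$. ∎

This proof remains valid if the adversary sees all future losses. It remains to prove the key lemma.

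*Proof of Lemma 7.* The triangle inequality gives
$$|y_{k,i}-2^k\Delta_i|\le2e_k,\qquad d_{k+1}\le e_{k+1}+2e_k,\qquad 2e_k\le e_{k+1}+d_{k+1}.\tag{3}$$
Consider the width that the algorithm would compute if it knew its true past regret:
$$\theta_k=\max_{0\le j\le k}\Big\{d_j-\frac1{48}\sum_{l=j}^{k-1}r_l\Big\}.$$
It satisfies
$$\theta_0=0,\qquad\theta_{k+1}=\max\{\theta_k-r_k/48,\ d_{k+1}\},\qquad 0\le\theta_k\le3\max_{j\le k}e_j.\tag{4}$$
By (3), $|2^{l-k}q_l\cdot y_k-r_l|\le2^{l-k}\cdot2e_k$. Summing over $l<k$ shows that $|w_k-\theta_k|\le e_k/24$. Using (3) once more,
$$\{i:2^k\Delta_i\le6\theta_k-\tfrac94e_k\}\subseteq A_k\subseteq\{i:2^k\Delta_i\le6\theta_k+\tfrac94e_k\}.\tag{5}$$
The last claim of the lemma follows from (4) and (5).

Write $R=\sum_{k\le n}r_k$ and $X=\sum_{k\le n}(e_k-b)_+$. Then $e_k\le b+X$ for all $k\le n$. We divide these epochs into three classes.

*Class 1: $e_k>2\theta_k$.* Here the width is too small for the error. For every $k$, let $v_k=(e_k-\theta_k)_+$. By (3) and (4), $e_k\le(e_{k+1}+\theta_{k+1})/2$, and so
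$$e_k-\theta_k\le\tfrac12v_{k+1}+\big(\theta_{k+1}-\theta_k+r_k/48\big).$$
The bracket is nonnegative by (4), so the right side also bounds $v_k$. Summing over $k<n$, adding $v_n$ and rearranging,
$$\sum_{k\le n}v_k\le2(v_n+\theta_n)+\frac R{24}\le6(b+X)+\frac R{24}.$$
The last step uses $v_n+\theta_n=\max\{e_n,\theta_n\}\le3(b+X)$. In this class $\theta_k<v_k$ and $e_k<2v_k$, so (5) gives $r_k\le\frac{21}2v_k$. The class contributes at most $63(b+X)+\frac7{16}R$.

*Class 2: $e_k\le2\theta_k$ and $\theta_k\le6b$.* With $x=\frac32\theta_k2^{-k}$, (5) gives
$$\{i:\Delta_i\le x\}\subseteq A_k\subseteq\{i:\Delta_i\le7x\}.$$
If $x=0$, then $r_k=0$. Otherwise let $f_i=\min\{\Delta_i,x\}$, so that $\Delta_i\le7f_i$ on $A_k$. Enlarging $A_k$ to $S(1/(7x))$ adds only experts with $f_i=x$, which cannot lower the average of $f$. Since $f_i\le\Delta_i$ and $7x\le63b\,2^{-k}$,
$$\operatorname{gap}(q_k)\le7a\Big(\frac1{7x}\Big)\le7a\Big(\frac{2^k}{63b}\Big).$$
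As $a$ is nonincreasing, the class contributes at most
$$7\sum_{k\ge0}2^ka\Big(\frac{2^k}{63b}\Big)\le14\int_0^\infty a\Big(\frac t{63b}\Big)dt=882\,\Lambda b.$$

*Class 3: $e_k\le2\theta_k$ and $\theta_k>6b$.* Here $r_k\le\frac{21}2\theta_k$ by (5), so $\theta_k-r_k/48\ge\theta_k/2\ge3b$. Let $\chi_k$ be the indicator of this class, and let $\psi_k=(\theta_k-3b)_+$. By (4), for every $k<n$,
$$\psi_{k+1}\le\psi_k-\chi_kr_k/48+(d_{k+1}-3b)_+.$$
Also $\psi_0=0$ and $\chi_nr_n/48\le\psi_n$. Telescoping and applying (3), the class contributes at most
$$48\sum_{k\le n}(d_k-3b)_+\le144X.$$

Adding the three contributions and using $b\le2\Lambda b$, we obtain
$$R\le1008\,\Lambda b+207X+\tfrac7{16}R.$$
Hence $R\le1792\,\Lambda b+368X$. ∎

### 3.3 Trade-off between adversarial regret and robustness

We first extend the upper bound of Theorem 3 to finite budgets and general adversaries. The proof is in Section 4.2.

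**Theorem 9.** *Adaptive MW satisfies $\mathbb E\overline{\mathcal R}_T=O(\log(N)/\Delta+C+\Gamma B)$.*

To interpolate between Theorems 6 and 9, fix $\varepsilon>0$ and simulate both algorithms on all the observed losses. In each epoch $k\ge1$, start by playing $q_{k-1}$. If its regret on the observed losses *of the current epoch* ever exceeds $\varepsilon2^{k-1}$, follow MW for the rest of that epoch. Section 4.3 proves the following.

**Theorem 10.** *The combined algorithm has $\rho(T)\le\varepsilon T+O(\sqrt{T\log N})$ for all $T$. In the corrupted stochastic setting,*
$$\mathbb E\overline{\mathcal R}_T=O\Big(\frac{\log N}\Delta+C+(\Lambda+\Gamma_\varepsilon)B\Big).$$

The matching lower bounds, proved in Section 4.4, need only deterministic losses and a corruption fixed in advance.

**Theorem 11.** *Let $\mu\in[\frac12,1]^N$ have a unique smallest coordinate, let $B$ be a positive integer, and let $T\ge B/\Delta$. For a given algorithm, let $R^\star$ be the supremum of $\mathbb E\overline{\mathcal R}_T$ over relabelings of the instance $\ell_t\equiv\mu$ and over self-promoting adversaries with budget $B$.*

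*(a) Every algorithm has $R^\star\ge\Lambda B$.*

*(b) If $\rho(t)\le\varepsilon t$ for all $t\ge B$, then $R^\star\ge(\Lambda+\Gamma_\varepsilon)B/73$.*

Run with parameter $\varepsilon/2$, the combined algorithm meets the hypothesis of (b) once $B$ exceeds a constant times $\log(N)/\varepsilon^2$. Also $\Gamma_{\varepsilon/2}\le2\Gamma_\varepsilon$. Thus, as $B\to\infty$, the optimal coefficient of $B$ is $\Theta(\Lambda+\Gamma_\varepsilon)$, for every $\varepsilon$ and every vector of gaps in $[0,\frac12]^N$.

### 3.4 An example and the minimax rates

Take one best expert, one expert with each of the gaps $2^{-1},\dots,2^{-K}$, and $K$ further experts with gap $2^{-K}$. Then $N=2K+1$, and Observation 2 gives
$$\Lambda\le\frac{2K}{K+2}\le2,\qquad\Gamma=\frac{K+1}2\ge\frac N4.$$
For $\mu^\star>0$, $C=0$ and large $B$, the Shortlist algorithm loses $O(B)$, while every no-regret algorithm can be made to lose $\Omega(NB)$.

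Taking the worst case over the gaps gives the following rates, proved in Section 4.5.

**Corollary 12.** *Let $N\ge4$ and $0<\Delta<1/4$, and let $B,C\ge0$ be integers. Consider the worst case over horizons, adversaries and distributions with minimal gap at least $\Delta$. The minimax expected pseudo regret is*
$$\Theta\Big(\frac{\log N}\Delta+C+B\min\Big\{\log N,\ \log\frac1\Delta\Big\}\Big).$$
*Fix $c\ge2$. Among algorithms with $\rho(T)\le c\sqrt{T\log N}$ for all $T$, it is*
$$\Theta\Big(\frac{\log N}\Delta+C+B\min\Big\{N,\ \log\frac1\Delta\Big\}\Big),$$
*where the constant in the lower bound depends on $c$.*

## 4 Proofs

### 4.1 Preliminaries: the noise

*Proof of Lemma 8.* We use the maximal inequality of Hoeffding (1963). For independent variables $\xi_1,\dots,\xi_t\in[0,1]$, it states that
$$\Pr\Big(\max_{s\le t}\Big|\sum_{u\le s}(\xi_u-\mathbb E\xi_u)\Big|\ge x\Big)\le2e^{-2x^2/t}.$$
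A sum over an interval is a difference of two partial sums. A union bound over the experts therefore gives $\Pr(Z_k\ge2x)\le2Ne^{-x^2/2^k}$.

It follows that $Z_k^2/2^{k+2}$ is stochastically dominated by $\log(2N)$ plus a standard exponential variable. Hence $\mathbb EZ_k^4=O(4^k\log^2N)$ and $\mathbb EZ_k=O(\sqrt{2^k\log N})$. Finally, $2^{n_0}\le84U/\Delta$, so
$$\sum_{k\le n_0}\mathbb EZ_k=O\big(\sqrt{U\log(N)/\Delta}\big)=O(U).\qquad∎$$

### 4.2 Upper bound for Multiplicative Weights

Let $p_t$ be the distribution of adaptive MW, and define
$$W_t=\sum_{i:\ (t-1)\Delta_i>8B}p_{t,i}\Delta_i.$$
Then
$$\operatorname{gap}(p_t)\le m\Big(\frac{t-1}{8B}\Big)+W_t.\tag{6}$$

**Lemma 13.** *We have $\mathbb E\sum_{t\ge1}W_t=O(U)$.*

*Proof.* Let $\tau=\lceil128U/\Delta\rceil$.

*Rounds up to $\tau$.* We compare with a run in which the gaps are halved and the individual corruptions are removed. Let $p'_t$ be adaptive MW on the losses $\ell'_{t,i}=\ell_{t,i}+\delta_{t,i}-\Delta_i/2$, with the same realized $\ell_t$ and $\delta_t$. As a function of $i$,
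$$\frac{p_{t,i}}{p'_{t,i}}\propto\exp\Big(-\eta_t\Big(\frac{(t-1)\Delta_i}2+\sum_{s<t}\beta_{s,i}\Big)\Big).$$

We have $W_1=0$. Fix $t\ge2$ and $x\ge x_0:=8B/(t-1)$, and let
$$H^+=\{i:\Delta_i>x\},\qquad H^-=\{j:\Delta_j\le x/2\}.$$
For $i\in H^+$ and $j\in H^-$ we have $(t-1)(\Delta_i-\Delta_j)/2\ge2B$, and hence $p_{t,i}p'_{t,j}\le p'_{t,i}p_{t,j}$. Summing over these pairs,
$$p_t(H^+)\,p'_t(H^-)\le p'_t(H^+)\,p_t(H^-)\le\big(1-p'_t(H^-)\big)\big(1-p_t(H^+)\big).$$
This simplifies to $p_t(H^+)\le1-p'_t(H^-)$. Therefore
$$W_t=\int_0^\infty p_t\{i:\Delta_i>\max(x,x_0)\}\,dx\le\int_0^\infty p'_t\{i:\Delta_i>x/2\}\,dx=2\operatorname{gap}(p'_t).$$

The losses $\ell'_t$ lie in $[-2,2]^N$, and $p'_t$ is independent of $\ell_t$. Lemma 1 gives
$$\frac12\,\mathbb E\sum_{t\le\tau}\operatorname{gap}(p'_t)-2C\le\mathbb E\sum_{t\le\tau}(p'_t\cdot\ell'_t-\ell'_{t,i^\star})\le5\sqrt{\tau\log N}=O(U).$$
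Hence $\mathbb E\sum_{t\le\tau}W_t=O(U)$.

*Later rounds.* Let $s\ge\tau$ and $i\ne i^\star$. The corruption lowers the sum in Lemma 5 by at most $2(B+C)\le s\Delta_i/2$, so that lemma applies with $\zeta=1/4$. Put $z=s\Delta_i^2/32$, which is at least $4\log N$. Then
$$\mathbb Ep_{s+1,i}\le e^{-z}+e^{-\sqrt{z\log N}}\le\frac2Ne^{-\frac12\sqrt{z\log N}}\le\frac2Ne^{-\Delta_i\sqrt s/14}.$$
Since $\sum_{s\ge1}e^{-\kappa\sqrt s}\le2/\kappa^2$ for $\kappa>0$, we get $\mathbb E\sum_{t>\tau}\operatorname{gap}(p_t)\le784/\Delta$. This suffices, as $W_t\le\operatorname{gap}(p_t)$. ∎

*Proof of Theorem 9.* Sum (6) over $t$. The first terms add up to at most $1+8\Gamma B$. Now apply Lemma 13 and use $\Gamma\ge1$. ∎

### 4.3 Upper bound for the combined algorithm

*Proof of Theorem 10.* Consider first an arbitrary loss sequence of length $T$. Each epoch $k\ge1$ splits into a part that uses $q_{k-1}$ and a possibly empty part that uses MW.

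Over any interval, the increase of $L^\star_t$ is at least the loss of the best expert on that interval. On the first part, the learner's loss therefore exceeds the increase of $L^\star_t$ by at most $\varepsilon2^{k-1}+1$. On the second part, Lemma 1 bounds the excess by $\frac54\sqrt{2^{k+1}\log N}$. Summing over $k$ with $2^k\le T$, and adding $1$ for the first round, gives the bound on $\rho(T)$.

Now consider the corrupted stochastic setting. Call an epoch *switched* if MW is used in it, and let
$$h_k=\sum_{t\in I_k}m\Big(\frac{t-1}{8B}\Big).$$
By (6),
$$\overline{\mathcal R}_T\le1+2\sum_kr_k+\sum_tW_t+\sum_{k\ge1\text{ switched}}h_k.$$
In view of (2) and Lemma 13, only the last sum remains to be bounded. For $k\ge1$ and $t\in I_k$ we have $t-1\ge2^{k-1}$. Since $m(u)\le1/u$, this gives $h_k\le16B$. It also gives $h_k=0$ for $k>n_0$.

Epochs with $\varepsilon2^k<8B$ end before round $16B/\varepsilon$. They contribute at most
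$$8B\int_0^{2/\varepsilon}m(u)\,du\le16\,\Gamma_\varepsilon B.$$

Suppose that $\varepsilon2^k\ge8B$ and epoch $k$ is switched. On any initial segment of $I_k$, the observed regret of $q_{k-1}$ is at most $2r_{k-1}+2(B+C_k+Z_k)$. This regret exceeded $\varepsilon2^{k-1}\ge4B$, so $B<r_{k-1}+C_k+Z_k$. Hence
$$h_k\le16(r_{k-1}+C_k+Z_k).$$
By (2) and Lemma 8, the sum of these bounds over $1\le k\le n_0$ has expectation $O(\Lambda B+U)$. ∎

### 4.4 Lower bounds

*Proof of Theorem 11.* (a) Assign the coordinates of $\mu$ to the experts by a uniformly random permutation. Expert $i$ reports $\mu^\star$ as long as $t\Delta_i\le B$, and its true loss afterwards. It spends at most $B$.

Before round $t$, the experts in $S((t-1)/B)$ have reported only $\mu^\star$, and all the others have revealed their means. Given the observations, the gaps of the former are arranged uniformly at random. Each of them has conditional expected gap $a((t-1)/B)$, and every other expert has a larger gap. Averaging over the permutation,
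$$R^\star\ge\sum_{t=1}^Ta\Big(\frac{t-1}B\Big)\ge B\int_0^{T/B}a(u)\,du=\Lambda B.$$

(b) Among the gaps that are at least $4\varepsilon$, let $D_1$ be the largest, and let $D_{k+1}$ be the largest that is at most $D_k/8$. Continue as long as possible, obtaining $K\ge0$ gaps. Every gap of at least $4\varepsilon$ lies in some interval $(D_k/8,D_k]$. Hence
$$m(u)\le4\varepsilon+\sum_{k=1}^KD_k\mathbf 1[u\le8/D_k],$$
and so $\Gamma_\varepsilon\le4+8K$.

If $K\ge1$, apply Lemma 4 with $\gamma_k=4\varepsilon$ and $t_k=\lfloor B/(2D_k)\rfloor$. This is allowed because $4\varepsilon\le D_k\le\frac12\le\mu^\star$. The losses are deterministic, so $i_k$ spends at most $2D_kt_k\le B$. Moreover,
$$B\le t_k\le T,\qquad t_k\ge8t_{k-1},\qquad D_kt_k\ge B/4.$$
Lemma 4 now gives
$$R^\star\ge\sum_{k=1}^KD_k\Big(t_k-2t_{k-1}-\frac{t_k}4\Big)\ge\frac{KB}8.$$
This bound is trivial when $K=0$. Thus $\Gamma_\varepsilon B\le4B+64R^\star$. Part (a) gives $\Lambda B\le R^\star$ and $B\le2R^\star$, so $(\Lambda+\Gamma_\varepsilon)B\le73R^\star$. ∎

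### 4.5 The minimax rates

*Proof of Corollary 12.* The upper bounds follow from Theorems 6 and 9, Observation 2 and Lemma 1. It suffices to bound each of the three terms from below separately.

Mourtada and Gaïffas (2019, Proposition 2) show that for $N\ge4$, $\Delta<1/4$ and $T\ge\log(N)/(16\Delta^2)$, every algorithm has expected pseudo regret at least $\log(N)/(256\Delta)$ on some uncorrupted instance with minimal gap at least $\Delta$.

For the term $C$ we use the example of Amir et al. (2020), with $N$ experts. A random expert has loss $0$, the others have loss $1$, and the adversary shows only zeros for $C$ rounds. Every algorithm loses at least $C/2$ in expectation.

For the third term, assume $B\ge1$ and set $\mu^\star=1/2$. In both instances below, all leftover experts have gap $1/2$.

*Unrestricted algorithms.* Let $K=\lfloor\log_2\min\{N,1/\Delta\}\rfloor$. For $k=1,\dots,K$, take $2^{K-k}$ experts with gap $2^{-k}$. For $u\in(2^{k-1},2^k]$, at least half of $S(u)$ has gap $2^{-k}$. Hence $\Lambda\ge K/4$, and Theorem 11(a) applies.

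*Algorithms with $\rho(T)\le c\sqrt{T\log N}$.* If $B\le\log(N)/\sqrt\Delta$, then $B\log(1/\Delta)\le\log(N)/\Delta$, and the first term suffices. Otherwise $\rho(t)\le\varepsilon t$ for all $t\ge B$, with $\varepsilon=c\Delta^{1/4}$. Let
$$K=\min\big\{N-1,\ \lceil\tfrac14\log_2(1/\Delta)\rceil\big\},$$
and take one expert with each of the gaps $2^{-1},\dots,2^{-K}$. These are all at least $\Delta^{1/4}/2\ge\Delta$. The function $m$ is nonincreasing and vanishes beyond $2^K\le2c/\varepsilon$. Therefore $\Gamma_\varepsilon\ge\Gamma/(2c)\ge K/(4c)$, and Theorem 11(b) applies. ∎

## A Analysis of Multiplicative Weights on an Interval

*Proof of Lemma 1.* Define
$$F_u(L)=-\frac1{\eta_u}\log\Big(\frac1N\sum_ie^{-\eta_uL_i}\Big).$$
Then $\min_iL_i\le F_u(L)\le\min_iL_i+\log(N)/\eta_u$. Since $\eta_{u+1}\le\eta_u$, the power mean inequality gives $F_u\le F_{u+1}$. By Hoeffding's lemma,
$$F_u(L_u)-F_u(L_{u-1})=-\frac1{\eta_u}\log\sum_ip_{u,i}e^{-\eta_ug_{u,i}}\ge p_u\cdot g_u-\frac{\eta_u\sigma^2}8.$$
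Summing over $u=s,\dots,t$ and telescoping,
$$\sum_{u=s}^tp_u\cdot g_u\le F_t(L_t)-F_s(L_{s-1})+\frac{\sigma^2}8\sum_{u\le t}\eta_u.$$
The lemma follows from $F_t(L_t)\le L_t^\star+\sqrt{t\log N}$, $F_s(L_{s-1})\ge L^\star_{s-1}$ and $\sum_{u\le t}\eta_u\le2\sqrt{t\log N}$. ∎
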